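# Learning axioms is $\Sigma_2^p$-complete: a complexity perspective on inductive-deductive systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** An inductive-deductive system reads random theorems and proposes axioms from which further theorems can be proved. Searching for the shortest axioms that fit the data needs few examples but exponential time. One might hope to do better by giving up minimality, by exploiting the expressive power of arithmetic or set theory, or by calling a theorem prover.

We show that none of these gives polynomial time unless the polynomial hierarchy collapses. Suppose that proof search is free. Ask a learner for axioms of any form that give short proofs of an inverse-polynomial fraction of new theorems, and that have no refutation up to a larger, prescribed length. This task is equivalent, under randomized polynomial-time reductions, to finding the shortest axioms, and to deciding $\Sigma_2^p$. The result holds over every efficiently axiomatized first-order theory with a model of at least two elements.

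Two further results treat weaker and stronger forms of consistency. Without a prover, a polynomial-time learner with even a minimal consistency guarantee implies $\mathrm{coNP}\subseteq\mathrm{AM}$. With full consistency, every computable learner over arithmetic needs exponentially many examples, even when all proofs are short.

**Key words:** Induction, Deduction, PAC learning, Polynomial hierarchy

## 1 Introduction

Baskiotis, Sebag & Teytaud (2007), cited below as BST, proposed to measure incompleteness statistically. A system receives independent random statements, proposes axioms, and is judged by the probability that its axioms prove the next statement. BST showed that choosing the shortest consistent axioms gives fast convergence when the source is finitely describable. Bounding the length of proofs makes this rule computable but, as they note, far too slow to use.

Their algorithm contains two searches, one for proofs and one for axioms. The first is an NP search. This paper determines the cost of the second, for all learning methods at once.

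The difficulty is that a learner chooses the form of its axioms. In arithmetic it need not even carry out a search: it can write an axiom that describes one, such as "the first candidate fitting the examples is true". Hardness results for a fixed syntactic class say nothing about such axioms.

Our tool is a computational form of the lottery paradox (Kyburg, 1961). Suppose that each example says that some ticket wins and that a given random ticket loses. If there are many more tickets than examples, anyone can produce a sample without knowing the winner. But axioms that prove most such statements have either narrowed down the winner or contradicted themselves.

**Formalisation.** Fix a first-order theory $\mathfrak Z$ with equality, whose axioms are recognizable in polynomial time and which has a model with at least two elements. Peano arithmetic, set theory (if consistent) and pure logic are examples.

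An *axiom set* $A$ is a finite list of sentences and schemas, possibly using new symbols, and $DL(A)$ is its length in bits. We write $A\vdash_k e$ if $e$ has a proof of length at most $k$ from $\mathfrak Z\cup A$. The set $A$ is *$K$-consistent* if $A\nvdash_K\bot$, and *consistent* if this holds for every $K$.

An *$(s,k)$-source* is a distribution $M$ on sentences for which some consistent $A^*$, the *target*, satisfies $DL(A^*)\le s$ and $A^*\vdash_k e$ whenever $M(e)>0$. The relative completeness of $A$ at proof length $\ell$ is
$$C_\ell(A)=M\{e: A\vdash_\ell e\}.$$
We write $C_\infty(A)$ when proofs of any length are allowed.

We compare three kinds of probabilistic algorithms. Each receives $s,k,K$ in unary and runs in time polynomial in its input.

- An *axiomatic optimizer* receives sentences $e_1,\dots,e_n$. With probability at least $2/3$, it returns a shortest $K$-consistent $A$ such that $A\vdash_k e_i$ for all $i$, provided one of length at most $s$ exists. The case $K=k$ is the optimization problem of BST.
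- A *strong learner* receives $\epsilon,\delta$ and $\lceil (s+1+\ln(2/\delta))/\epsilon\rceil$ examples from any $(s,k)$-source. With probability at least $1-\delta$, it returns a $K$-consistent $A$ with $DL(A)\le s$ and $C_k(A)\ge1-\epsilon$.
- A *weak learner* receives $n$ examples from any $(s,k)$-source. With probability at least $1/g$, it returns a $K$-consistent $A$, of any form, with $C_\ell(A)\ge 1/g$.

A weak learner computes its own positive integers $n,\ell,g$ deterministically from $s,k,K$, in time polynomial in $s+k+K$. The only constraint is that, for some constants $c$ and $0<\alpha\le1$,
$$n\,\ell\, g\le (s+k)^c\,K^{1-\alpha}.\tag{1}$$
In particular, $n,\ell,g$ may be any polynomials in $s+k$.

**Goals of the study.** Some consistency must be required, since contradictory axioms prove every example together with its negation. We study three levels:

- *polynomial consistency*, where $K$ is large compared with the sample and the proofs, as in (1);
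- *minimal consistency*, where $K=\ell+k$;
- *full consistency*, where $K=\infty$.

**Related work.** Fitting a hypothesis from a prescribed class is $\Sigma_2^p$-complete in several settings: patterns and graphs (Ko & Tzeng, 1991), Horn clauses (Gottlob *et al.*, 1999) and abduction (Eiter & Gottlob, 1995). Umans (1999) proved related inapproximability results. These theorems do not constrain a learner that may leave the class. Hirahara (2022) proved NP-hardness of learning by arbitrary programs, under a restriction on their size.

Lower bounds for unrestricted hypotheses classically use cryptographic assumptions (Kearns & Valiant, 1994; Cohen, 1993) or the cost of evaluating the target (Schapire, 1990). The latter cost disappears when proof search is free. Applebaum *et al.* (2008) identify obstacles to using worst-case assumptions instead. We avoid them by exploiting consistency, a requirement absent from ordinary prediction. The converses to Occam's razor of Schapire (1990) and Board & Pitt (1992) turn a learner into an approximate compressor, whereas ours gives an exact optimizer.

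Positive results on learning to reason (Khardon & Roth, 1997; Ge & Juba, 2026) sample full or partial models rather than theorems. Soloveichik (2008) showed that computability can increase sample complexity, using targets that are slow to evaluate. All our targets have short proofs.

Our proofs borrow hashing from Valiant & Vazirani (1986), and the prefix-by-prefix form of list decoding from Goldreich & Levin (1989) and Kushilevitz & Mansour (1993). The idea of recovering a witness from many excluded values appears in Sivakumar (1999).

**Overview of the paper.** Section 2 constructs the lottery statements. Section 3 gives the main result: once deduction is free, the three kinds of algorithms are equivalent and have exactly the power of $\Sigma_2^p$. Sections 4 and 5 treat minimal and full consistency, and Section 6 discusses the scope of the results. Standard facts are recalled in Appendix A, and the longer proofs are in Appendix B.

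## 2 Formal background

Fix $m,d\ge1$ and put $q=2^d$. A *draw* is a tuple $h=(b,a_1,\dots,a_m)$ of vectors in $\mathbb F_2^d$. The *density* of a set of draws is its probability under the uniform distribution. For a binary word $u$ of length $i\le m$, put
$$h(u)=b+\sum_{j\le i}u_ja_j .$$
The draw *hits* $u$ if $h(u)=0$. It *spares* $x\in\{0,1\}^m$ if it hits no nonempty prefix of $x$. By the union bound, the draws that spare a given $x$ have density at least $1-m/q$.

Let $H$ be a set of draws. An *$H$-pruning of width $w$* consists of:

- sets of words $U_0,\dots,U_m$, where $U_0$ contains just the empty word, $U_i\subseteq U_{i-1}\{0,1\}$ and $|U_i|\le w$;
- for every word $u\in U_{i-1}\{0,1\}\setminus U_i$, called a *cut word*, a draw $h_u\in H$ that hits $u$.

The set $U_m$ is the *list* of the pruning. Every $x\in\{0,1\}^m$ either belongs to the list or has a cut prefix.

The *greedy procedure* builds $U_i$ from $U_{i-1}\{0,1\}$ as follows. While more than $w$ words remain, it deletes one that is hit by a member of $H$. It fails if there is no such word.

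**Lemma 1:** *If $H$ has density at least $\gamma>0$ and $w\ge q/\gamma$, the greedy procedure does not fail.*

**Proof:** Let $U$ be a set of more than $w$ words of the same length, and let $X$ count those hit by a uniform draw. For distinct $u,u'\in U$, the vectors $h(u)$ and $h(u')$ are independent and uniform. Hence $\mathbb EX=|U|/q$ and $\operatorname{Var}X\le\mathbb EX$. Chebyshev's inequality gives $\Pr(X=0)\le q/|U|<\gamma$, so some member of $H$ hits a word of $U$. □

Now let $\Theta=\exists x\,\forall y\,R(x,y)$, where $R$ is a Boolean formula and $x\in\{0,1\}^m$. A *witness* is an $x$ for which $\forall y\,R(x,y)$ holds.

**Theorem 1:** *There is a polynomial $P$ with the following property. Let $\Theta$ have size $\nu$, and let $d\le\nu$. To each draw $h$ one can associate, in polynomial time, a sentence $e_h$ of length at most $P(\nu)$, so that the following hold (see Appendix B.1).*

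1. **A short axiom exists.** *If $\Theta$ is true, there is a sentence $\varphi$ of length at most $P(\nu)$, true in every structure with at least two elements, such that $\varphi\vdash_{P(\nu)}e_h$ for all $h$ in a set of density at least $1-m/q$.*
2. **Any generalization reveals a witness.** *Let $A$ be any axiom set for which $H=\{h:A\vdash_\ell e_h\}$ is nonempty. If $A$ is $w\ell P(\nu)$-consistent, then the list of every $H$-pruning of width $w$ contains a witness.*

## 3 The polynomial consistency case

A SAT oracle finds a proof of any given length whenever one exists. It therefore serves as a perfect prover for bounded deduction.

**Theorem 2:** *Let $\mathcal O$ be any oracle with $\mathrm{SAT}\in\mathrm P^{\mathcal O}$. The following are equivalent (see Appendix B.2):*

1. *there is a weak learner with oracle $\mathcal O$;*
2. *there is a strong learner with oracle $\mathcal O$;*
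3. *there is an axiomatic optimizer with oracle $\mathcal O$;*
4. $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathcal O}$.

Thus, up to polynomial time, the rule of BST is no more expensive than any other way of generalizing.

**Corollary 1:** *A weak learner with a SAT oracle exists if and only if $\mathrm{PH}=\mathrm{BPP}^{\mathrm{NP}}$. In particular, induction does not reduce to deduction unless the polynomial hierarchy collapses.*

**Proof:** Apply Theorem 2 with $\mathcal O=\mathrm{SAT}$, and fact (C2) of Appendix A.2. □

**Remark:** If $\mathfrak Z$ proves that there are two distinct elements, the targets supplied by Theorem 1 are theorems of $\mathfrak Z$. The lower bound therefore applies to the discovery of useful lemmas as well as new axioms.

Theorem 1 also shows that it is hard to compress a sample much beyond copying it. This reduction uses no oracle.

**Corollary 2:** *For each $0<\beta<1$, a randomized polynomial-time reduction maps $\Theta$ to a bound $K$ in unary and $n$ sentences, each of length at most $n^\beta$, such that with probability at least $2/3$:*

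- *if $\Theta$ is true, one consistent sentence of length at most $n^\beta$ proves them all, with proofs of length at most $n^\beta$;*
- *if $\Theta$ is false, no $K$-consistent axiom set of length at most $n-3$ proves them all, even with proofs of length up to $n$.*

*Hence, for every $\epsilon>0$, axiomatic optimization is $\Sigma_2^p$-hard to approximate within a factor $N^{1-\epsilon}$, where $N$ is the total length of the sentences.*

**Proof:** Take $n=P(\nu)^{\lceil1/\beta\rceil}$, let $q$ be the least power of two that is at least $3nm$, and put $K=2qnP(\nu)$. For large $\nu$ we have $d\le\nu$. Output $e_h$ for $n$ independent uniform draws. The first assertion follows from Theorem 1(1) and the union bound.

Suppose $\Theta$ is false and $A$ is $K$-consistent. Then $\{h:A\vdash_n e_h\}$ has density less than $1/2$. Otherwise Lemma 1 would give a pruning of width $2q$, and Theorem 1(2) a witness. There are fewer than $2^{n-2}$ axiom sets of length at most $n-3$. So the probability that a $K$-consistent one proves the whole sample is at most $2^{n-2}2^{-n}=1/4$.

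For the last assertion, use $N\le n^{1+\beta}$ and take $\beta$ small. □

## 4 The minimal consistency case

Condition (1) makes the consistency bound larger than the sample. Without a prover, much less is needed for hardness. The learner below may use any polynomial number of examples, and it does not have to find the proofs that its axioms make available.

**Theorem 3:** *Let $n,\ell,g$ be polynomials in $s+k$. Suppose that a probabilistic polynomial-time algorithm without oracle receives $s,k$ in unary and $n$ examples from any $(s,k)$-source, and returns with probability at least $2/3$ an $(\ell+k)$-consistent $A$ with $C_\ell(A)\ge1/g$. Then $\mathrm{coNP}\subseteq\mathrm{AM}$, and so $\mathrm{PH}=\mathrm{AM}$ (see Appendix B.3).*

When $\ell\ge k$, this requirement follows from consistency up to twice the proof length. That is the level BST use in the last step of the proof of their Theorem 5.

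## 5 Turing-computable algorithms: full consistency

With an oracle for unbounded provability, the rule of BST finds consistent axioms of relative completeness $1-\epsilon$ from $O(s/\epsilon)$ examples. Their computable version is consistent for all sufficiently large samples, with no bound on how large. For the best computable method, the number of examples needed is exponential in $s$.

**Theorem 4:** *Let $\mathfrak Z$ be a consistent extension of Peano arithmetic. Then the following hold (see Appendix B.4).*

1. **Upper bound.** *There is an algorithm which, given $s,k$ and $n$ examples from any $(s,k)$-source, always returns a consistent $A$, with $\mathbb E[1-C_k(A)]\le 2^{s+1}/(n+1)$.*
2. **Lower bound.** *Fix a rational $0<\gamma\le1$ and any probabilistic algorithm that receives $s,k$ and examples, with no bound on its running time. For every $n\ge2$ there is an $(s,k)$-source, with $s=O(\log n)$ and $k=(\log n)^{O(1)}$, on which the output after $n$ examples satisfies*
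$$\Pr\big(A\text{ is consistent and }C_\infty(A)\ge\gamma\big)\le 3/5 .$$
*The target can be taken to be a true $\Pi_1$ sentence.*

This theorem needs no complexity assumption.

## 6 Discussion

BST found that a provability oracle makes induction computable. The polynomial-time analogue fails unless the polynomial hierarchy collapses. Bounded deduction lies in NP, while learning axioms is complete for the next level, however the axioms are written.

The cause is quantification rather than undecidability, since Theorem 2 holds even in the pure theory of equality. In propositional logic, by contrast, a SAT oracle can find an axiom, a satisfying assignment and proofs of all the examples in one search. There, induction does reduce to deduction.

The results have two limits. First, they concern axioms and not predictions. A lottery example is easy to predict, and the difficulty lies in accepting many of them together. Second, Theorem 2 relies on condition (1). We leave open the case of a learner that has both a free prover and more examples than its consistency bound.

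## A State of the art and definitions

### A.1 Logical notations

Proofs are sequences of formulas in a standard Hilbert calculus. They are encoded in binary symbol by symbol and can be checked in polynomial time, including instances of schemas.

For formulas $F_1,\dots,F_m$ and a nonempty binary word $u$, let $[u]$ be the conjunction over $j\le|u|$ of $F_j$ if $u_j=1$, and of $\neg F_j$ if $u_j=0$. We use three standard properties of such calculi (see Pudlák, 1998).

- **(P1)** If $A\vdash_{\ell_i}e_i$ for each $i$, and $e$ has a derivation of length $\ell_0$ from the sentences $e_i$, then $A$ proves $e$ in length at most $\ell_0+\sum_i\ell_i$.
- **(P2)** Natural deduction, including discharge of assumptions and the quantifier rules, is simulated with polynomial overhead.
- **(P3)** Let $B$ be a Boolean formula in $|u|$ variables. Then $[u]\to B(F_1,\dots,F_{|u|})$ has a proof of polynomial length if $B(u)=1$, and $[u]\to\neg B(F_1,\dots,F_{|u|})$ has one if $B(u)=0$. The proof evaluates the subformulas of $B$ in turn.

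Peano arithmetic proves every true $\Sigma_1$ sentence, and proves that a program has at most one output on each input. It proves the inequality of distinct binary numerals in polynomial length.

### A.2 Complexity and statistical learning theory

- **(C1)** Deciding the truth of $\exists x\forall y\,R(x,y)$ is $\Sigma_2^p$-complete (Stockmeyer, 1976).
- **(C2)** Relative to every oracle, $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{PH}=\mathrm{BPP}$ (Zachos, 1988). Relative to SAT, this says that $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$ implies $\mathrm{PH}=\mathrm{BPP}^{\mathrm{NP}}$, a class contained in $\Sigma_3^p$.
- **(C3)** There is a randomized polynomial-time map on Boolean formulas that preserves unsatisfiability, and sends a satisfiable formula in $m$ variables to a uniquely satisfiable one with probability $\Omega(1/m)$ (Valiant & Vazirani, 1986).
- **(C4)** In an AM protocol, Arthur sends random bits, Merlin replies, and Arthur checks the reply in polynomial time. Taking the majority of parallel repetitions makes the error exponentially small. If $\mathrm{coNP}\subseteq\mathrm{AM}$, then $\mathrm{PH}=\mathrm{AM}$ (Boppana *et al.*, 1987).

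**Occam bound** (Blumer *et al.*, 1987). There are fewer than $2^{s+1}$ axiom sets of length at most $s$. The probability that one of them has $C_k(A)<1-\epsilon$, and yet proves $n$ independent examples in length $k$, is therefore at most $2^{s+1}\exp(-\epsilon n)$.

## B Proof details

### B.1 Proof of Theorem 1

**Step 1: translating Boolean quantifiers.** Let $D$ be the sentence $\exists a\exists b\,(a\ne b)$. For a quantified Boolean formula $B$, obtain $B^\circ$ by replacing each Boolean variable $z$ by an equation $v_z=v'_z$, and each quantifier on $z$ by the same quantifier on $v_z$ and $v'_z$.

In a structure satisfying $D$, these equations take both truth values independently. So, for closed $B$, the sentence $B^\circ$ holds in such a structure exactly when $B$ is true.

**Step 2: the sentences.** For $i\le m$, let $B_i$ be the closed quantified Boolean formula saying that some witness $x$ has $x_i=1$ and that no lexicographically smaller word is a witness. It has size polynomial in $\nu$. Put $F_i=B_i^\circ$. Writing $y=(y_1,\dots,y_t)$, put
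$$G\;=\;D\wedge\forall v_1\forall v_1'\cdots\forall v_t\forall v_t'\;R(F_1,\dots,F_m,\;v_1=v_1',\dots,v_t=v_t').$$

The condition $h(x_1\cdots x_i)\neq0$ is a disjunction of $d$ parity conditions, each having a formula with $O(m^2)$ connectives. Call the resulting Boolean formula $S_{h,i}$. Then $S_h=\bigwedge_{i\le m}S_{h,i}$ expresses that $h$ spares $x$. Define
$$e_h=G\wedge S_h(F_1,\dots,F_m).$$
Since $m,d\le\nu$, this sentence can be written in time polynomial in $\nu$.

**Step 3: proof of part 1.** Let $x^*$ be the least witness, and put $\varphi=G\wedge[x^*]$. In any structure satisfying $D$, the sentence $F_i$ holds exactly when $x_i^*=1$. As $x^*$ is a witness, $\varphi$ holds there too.

If $h$ spares $x^*$, then $S_h(x^*)=1$, and (P3) gives a proof of $e_h$ from $\varphi$ of polynomial length. These draws have density at least $1-m/q$.

**Step 4: refuting the cut words.** For part 2, suppose that an $H$-pruning of width $w$ has no witness in its list. We construct a refutation of $A$.

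Let $u$ be a cut word of length $i$. The set $A$ proves $e_{h_u}$ in length $\ell$, and $S_{h_u,i}(F_1,\dots,F_i)$ is a conjunct of that sentence. Since $h_u$ hits $u$, we have $S_{h_u,i}(u)=0$. By (P3), the sentence $\neg[u]$ follows with polynomially many further bits.

**Step 5: refuting the list.** Since $H$ is nonempty, one more proof of length at most $\ell$ gives some $e_h$, and hence $G$.

Let $x$ belong to the list. It is not a witness, so choose $y$ with $R(x,y)=0$. Argue within the calculus as follows. Assume $[x]$, and use $D$ to take $a\ne b$. In the universal part of $G$, substitute $a$ for every $v_j$. Substitute $a$ for $v_j'$ if $y_j=1$, and $b$ otherwise.

For each resulting equation, either it or its negation is now available, according to $y$. Property (P3) therefore refutes this instance of $R$. By (P2), we obtain a derivation of $\neg[x]$ from $G$ of polynomial length.

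**Step 6: concluding.** We have derived $\neg[u]$ for all cut words and all words of $U_m$. Now proceed from $i=m-1$ down to $i=1$. If $u\in U_i$, each of $u0,u1$ is cut or lies in $U_{i+1}$. So $\neg[u0]$ and $\neg[u1]$ have been derived, and $\neg[u]$ follows by cases on $F_{i+1}$. At the root we have $\neg\neg F_1$ and $\neg F_1$, and hence $\bot$.

The tree has at most $2mw$ nonempty words. The refutation thus uses at most $2mw+1$ proofs of length at most $\ell$, and $O(mw)$ derivations of length polynomial in $\nu$. The polynomial does not depend on $A$, $\ell$ or $w$. By (P1), the total length is at most $w\ell P(\nu)$ for a suitable $P$, which we also take large enough for Steps 2 and 3. □

### B.2 Proof of Theorem 2

**(4) implies (3).** Consider the question whether some $K$-consistent axiom set, of a given length at most $s$ and with a given prefix, proves every $e_i$ in length $k$. It belongs to $\Sigma_2^p$: guess the set and the proofs, and check that no string of length at most $K$ is a refutation.

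Polynomially many such questions determine a shortest solution. By (4) and amplification, all of them can be answered with total error at most $1/3$.

**(3) implies (2).** The target is a feasible solution. Feasibility of an output can be checked with SAT, so repeating the optimizer finds a feasible $A$ of length at most $s$ with probability at least $1-\delta/2$. By the Occam bound, with probability at least $1-\delta/2$ every such $A$ has $C_k(A)\ge1-\epsilon$.

**(2) implies (1).** Take $\epsilon=\delta=1/2$, $\ell=k$ and $g=2$. Condition (1) holds with $\alpha=1$.

**(1) implies (4).** We decide whether a given $\Theta$ of size $\nu$ is true.

**Step 1: parameters.** Put $s=k=P(\nu)$ and, taking $c$ to be an integer,
$$K=\big(8mP(\nu)(s+k)^c\big)^{\lceil1/\alpha\rceil}.$$
Let $n,\ell,g$ be the learner's parameters for $s,k,K$. Let $q=2^d$ be the least power of two that is at least $2nm$, and put $w=2gq$.

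All these numbers are polynomially bounded in $\nu$. In particular $d\le\nu$, apart from finitely many inputs, which are decided by a table. Since $q\le4nm$, condition (1) gives
$$w\ell P(\nu)\le 8mP(\nu)\,n\ell g\le 8mP(\nu)(s+k)^cK^{1-\alpha}\le K.\tag{2}$$

**Step 2: the algorithm.** Choose independent uniform draws $h_1,\dots,h_n$. Run the learner on $e_{h_1},\dots,e_{h_n}$, and reject unless it returns an axiom set $A$ within its time bound.

Run the greedy procedure with width $w$ for $H=\{h:A\vdash_\ell e_h\}$, and reject if it fails. Each deletion is an NP search, for a word, a draw that hits it, and a proof. There are at most $mw$ deletions.

Finally, use SAT to test each word of the list, and accept if one is a witness. The algorithm runs in polynomial time with oracle $\mathcal O$, and it never accepts a false $\Theta$.

**Step 3: the true case.** Let $\varphi$ and the set of draws $\mathcal G$ be given by Theorem 1(1). Let $M$ be the law of $e_h$ for $h$ uniform in $\mathcal G$. The sentence $\varphi$ is consistent, because $\mathfrak Z$ has a model with at least two elements. So $M$ is an $(s,k)$-source.

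The density of $\mathcal G$ is at least $1-1/(2n)$. With probability at least $1/2$, all $n$ draws lie in $\mathcal G$. Conditionally on this event, the examples are independent with law $M$. Hence, with probability at least $1/(2g)$, the output $A$ is $K$-consistent and $C_\ell(A)\ge1/g$.

In that case $H$ has density at least $1/(2g)$, and the greedy procedure succeeds by Lemma 1. By (2) and Theorem 1(2), its list contains a witness, so the algorithm accepts.

Repeating $O(g)$ times raises the acceptance probability to $2/3$. Fact (C1) completes the proof. □

### B.3 Proof of Theorem 3

**Step 1: the sentences.** First let $R(x)$ be a Boolean formula of size $\nu$, in $m$ variables, with at most one satisfying assignment. Let $x^*$ be that assignment, or $0^m$ if there is none. For $d\le\nu$, use the notation of Appendix B.1 to define
$$e_h'=D\wedge\big(\forall x\,(R(x)\to S_h(x))\big)^\circ,\qquad \varphi'=D\wedge\big(\forall x\,(R(x)\to x=x^*)\big)^\circ .$$
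Here $x=x^*$ abbreviates a conjunction of literals. These sentences have three properties.

- The sentence $\varphi'$ holds in every structure satisfying $D$, so it is consistent.
- If $h$ spares $x^*$, then $\varphi'$ proves $e_h'$ in polynomial length. Indeed, (P3) gives $(x=x^*\to S_h(x))^\circ$, and (P2) handles the quantifiers.
- If $R(x^*)=1$ and $h$ does not spare $x^*$, then $\bot$ follows from $e'_h$ in polynomial length. To see this, instantiate the quantifiers at $x^*$ as in Step 5 of Appendix B.1, and apply (P3).

Let $s=k$ be a polynomial in $\nu$ that bounds all these lengths. Let $q=2^d$ be the least power of two that is at least $20nm$, and put $w=2gq$. Again $d\le\nu$ for large $\nu$.

**Step 2: a protocol for unsatisfiability.** Arthur sends $n$ uniform draws and the learner's random bits. These determine the learner's output $A$ on the corresponding sentences $e'_h$.

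Merlin sends a pruning of width $w$. For each cut word $u$, he also sends a proof of $e'_{h_u}$ from $A$ of length at most $\ell$. Arthur accepts if these data are valid and no word of the list satisfies $R$.

**Step 3: analysis.** Let $M$ be the law of $e'_h$ for a uniform draw sparing $x^*$. This is an $(s,k)$-source. All of Arthur's draws spare $x^*$ with probability at least $19/20$. So, with probability at least $\frac{19}{20}\cdot\frac23>\frac35$, the set $A$ is $(\ell+k)$-consistent and $C_\ell(A)\ge1/g$. Assume that this happens.

If $R$ is unsatisfiable, note that $\{h:A\vdash_\ell e_h'\}$ has density at least $1/(2g)$. Lemma 1 then gives Merlin a valid reply, and Arthur accepts.

If $R$ is satisfiable, every $h$ with $A\vdash_\ell e'_h$ spares $x^*$. Otherwise (P1) would give a refutation of length at most $\ell+k$. Thus $x^*$ has no cut prefix in any valid reply. It belongs to the list, and Arthur rejects.

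The protocol therefore has error at most $2/5$, which (C4) reduces to an exponentially small value.

**Step 4: arbitrary formulas.** Given any formula in $m$ variables, Arthur applies (C3) independently $O(m)$ times. He runs the amplified protocol on all the images in parallel, and accepts if every run accepts.

If the formula is unsatisfiable, so is every image, and he accepts with probability close to $1$. Otherwise, with probability at least $9/10$ some image is uniquely satisfiable, and its run rejects with probability close to $1$. Hence $\mathrm{coNP}\subseteq\mathrm{AM}$. □

### B.4 Proof of Theorem 4

**Upper bound.** Call an axiom set of length at most $s$ a *survivor* if it proves every example in length $k$. Output the finite set of sentences that every survivor proves in length $k$. This is the closure algorithm (see Helmbold *et al.*, 1990). The target is a survivor, so the output is consistent.

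Among $n+1$ examples, call an index $i$ *exceptional* if $e_i$ is missing from the output on the other $n$ examples. Then some axiom set of length at most $s$ proves in length $k$ all the examples except $e_i$. Each axiom set accounts for at most one index, so fewer than $2^{s+1}$ indices are exceptional. By symmetry, the last index is exceptional with probability at most $2^{s+1}/(n+1)$.

**Lower bound.** We diagonalize against the learner, in the tradition of Putnam (1963). Search (a) below is the device of Kripke (1962).

**Step 1: the sentences.** Put $r=20\lceil\log_2(2/\gamma)\rceil$ and $N=20nr$. We define a partial computable function $f$, which may use its own index by the recursion theorem. For $j\in\{1,\dots,N\}$ and $a\in\{1,\dots,N\}^r$, put
$$\varphi_j=\forall z\,(f(n)=z\to z=j),\qquad e_a=\bigwedge_{i\le r}\neg\,(f(n)=a_i).$$
Here $f(n)=z$ is the usual $\Sigma_1$ formula, and numerals are binary.

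If $j$ does not occur in $a$, an explicit proof of $e_a$ from $\varphi_j$ consists of $r$ instantiations and $r$ inequalities between numerals. Let $k$ be the greatest length of these proofs, and $s$ the greatest length of the $\varphi_j$. Both are computable from $n$ and the index of $f$. They satisfy $s=O(\log n)$ and $k=(\log n)^{O(1)}$.

**Step 2: bold runs.** Run the learner on $s,k$ and $n$ sentences $e_a$, with the tuples $a$ independent and uniform. Call a run *bold* if it halts and its output proves $e_a$ for at least a fraction $\gamma/2$ of all tuples. Bold runs can be enumerated, together with their probabilities and proofs showing that they are bold.

For an enumerated run, let $X$ be the set of numbers occurring in the tuples so proved. Then $(|X|/N)^r\ge\gamma/2$. Since $(19/20)^{20}<1/2$, it follows that $|X|\ge19N/20$.

**Step 3: defining $f(n)$.** Perform two searches in parallel, and return the first result.

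- (a) Look for a proof in $\mathfrak Z$ of some $\neg\varphi_j$, and return $j$.
- (b) Enumerate bold runs until their total probability exceeds $1/2$. Return a $j$ such that the enumerated runs with $j\notin X$ have total probability at most $1/20$. Such a $j$ exists by averaging.

If $f(n)=j$, then $\mathfrak Z$ proves this equation, and hence proves $\varphi_j$. Since $\mathfrak Z$ is consistent, the result never comes from search (a).

**Step 4: choosing the target.** If $f(n)$ is undefined, put $j=1$. Then $\varphi_j$ is true, and it is consistent because search (a) never ends. Bold runs have total probability at most $1/2$, because search (b) never ends.

If $f(n)=j$, then $\varphi_j$ is true and provable in $\mathfrak Z$, hence consistent. Every enumerated run with $j\in X$ proves $\neg(f(n)=j)$, so its output is inconsistent. These runs have total probability greater than $1/2-1/20$.

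In both cases, a run is bold with a consistent output with probability at most $11/20$.

**Step 5: concluding.** Let $M$ be the law of $e_a$ for a uniform tuple avoiding $j$. This is an $(s,k)$-source with target $\varphi_j$. At least half of all tuples avoid $j$, so an output with $C_\infty(A)\ge\gamma$ comes from a bold run.

A sample of size $n$ from $M$ is within total variation distance $nr/N=1/20$ of the sample in Step 2. The probability of success on $M$ is therefore at most $11/20+1/20=3/5$. □
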